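# MEAN-SQUARE COMPLEXITY OF COMMON FIXED POINT AND SPLIT INCLUSION PROBLEMS, WITH AN ORDER-OPTIMAL CYCLIC KM-TYPE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N\ge2$ nonexpansive mappings of an infinite-dimensional Hilbert space, known only through evaluations, with a common fixed point within distance $R$ of the starting point. We prove that, for $\varepsilon\le R/16$, the deterministic worst-case number of evaluations needed to reach root-mean-square residual $\varepsilon$ is $\Theta(NR/\varepsilon+R^2/\varepsilon^2)$. The randomized number is $\Theta(R^2/\varepsilon^2)$. The deterministic order is attained by a strongly convergent cyclic Krasnoselski-Mann (KM) type algorithm, which improves the classical bound $O(NR^2/\varepsilon^2)$. For a nonexpansive non-self mapping of a closed hyperplane, the optimal residual after $n$ evaluations is exactly $R/\sqrt n$. The order $R/\sqrt n$ is also optimal for split monotone variational inclusions, so inertia cannot give these problems the rate $1/n$ known for a single self-mapping. For the largest of the $N$ residuals, we determine the deterministic complexity up to a factor $\log N$ when $N\ge(R/\varepsilon)^3$.

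*2020 Mathematics Subject Classification.* 47H09; 47J25; 47J26; 68Q25.

*Keywords.* Common fixed point, Split monotone variational inclusion problem, Non-self mapping, Inertial method, Oracle complexity.

## 1. Introduction

Throughout, $\Xi$ is a real Hilbert space and $\mathrm F(T)$ is the fixed point set of a mapping $T$. Given nonexpansive mappings $T_1,\dots,T_N:\Xi\to\Xi$, the common fixed point problem (CFPP) asks for a point

$$p\in\mathcal F:=\bigcap_{i=1}^N\mathrm F(T_i).\tag{1.1}$$

We measure approximate solutions by

$$r(x)=\Big(\frac1N\sum_{i=1}^N\|x-T_ix\|^2\Big)^{1/2},\qquad r_\infty(x)=\max_i\|x-T_ix\|.$$

A related problem is the split monotone variational inclusion problem (SMVIP) of Moudafi [2]: find $p\in\Xi$ with

$$0\in h_1(p)+M_1(p),\qquad 0\in h_2(\mathcal Bp)+M_2(\mathcal Bp).\tag{1.2}$$

Here $\mathcal B$ is a bounded linear operator into a second Hilbert space, the $M_j$ are maximal monotone, and the $h_j$ are everywhere defined and $\eta_j$-inverse strongly monotone. For $0<\lambda<2\min\{\eta_1,\eta_2\}$, the mappings

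$$U=(I+\lambda M_1)^{-1}(I-\lambda h_1),\qquad W=(I+\lambda M_2)^{-1}(I-\lambda h_2)$$

are nonexpansive. The solution set of (1.2) is $\Omega=\mathrm F(U)\cap\mathcal B^{-1}\mathrm F(W)$.

Following Kazmi et al. [3], Khairoowala, Husain and Furkan [1] combined (1.2) with a hierarchical fixed point problem for strictly pseudocontractive non-self mappings $\mathcal A_1,\dots,\mathcal A_N$. Their method is

$$\begin{cases}w_m=x_m+\vartheta_m(x_m-x_{m-1}),\\ y_m=(1-\alpha_m)w_m+\alpha_m\big(\tau_m\mathcal Sw_m+(1-\tau_m)\mathcal A_N^m\cdots\mathcal A_1^mw_m\big),\\ x_{m+1}=U\big(y_m+\gamma\mathcal B^*(W-I)\mathcal By_m\big),\end{cases}\tag{1.3}$$

where $\mathcal S$ is nonexpansive and $\mathcal A_i^m$ is a projected relaxation of $\mathcal A_i$. The inertial term is meant to remedy the slowness of the KM iteration, and the evidence given for this is numerical. This leads to the question of how fast any method can find a common solution.

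For one self-mapping the answer is known. Suppose that a fixed point lies within distance $R$ of $x_0$. Lieder [6] and Kim [7] showed that Halpern's iteration [4], which can be written in inertial form, has residual at most $2R/(n+1)$ after $n$ evaluations. The KM iteration guarantees only the order $R/\sqrt n$. Park and Ryu [9] proved that $2R/(n+1)$ is optimal among deterministic methods in high dimension. See [10] for methods that also use derivatives.

For several mappings one can apply the KM or Halpern iteration to their average. This gives $r\le\varepsilon$ after $O(NR^2/\varepsilon^2)$ evaluations. Faster rates are known under error bounds [11, 12]. They are also known for projections, where the problem is one of convex minimization. The complexity of minimizing sums and maxima of convex functions is studied in [14, 15]. The randomized method of [13] accelerates the residual of the average mapping, which can be much smaller than $r$. To our knowledge, the complexity of (1.1) for general nonexpansive mappings has not been determined.

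Motivated by [1], we prove the following results. The lower bounds concern infinite-dimensional spaces, and the upper bounds hold in every Hilbert space.

1. For $n\ge N\ge2$, the optimal deterministic value of $r$ after $n$ evaluations has order $R(1/\sqrt n+N/n)$. The optimal randomized value has order $R/\sqrt n$ (Theorem 3.4). An algorithm that visits the mappings in a fixed cyclic order attains the deterministic rate (Theorem 3.1).
2. The optimal value is exactly $R/\sqrt n$ if each call returns all $N\ge2$ values. The same holds for one nonexpansive non-self mapping of a hyperplane (Theorem 3.3).
3. A deterministic method reaches $r_\infty\le\varepsilon$ with $O\big(N\log N\cdot R/\varepsilon+(N\log N)^{2/3}R^2/\varepsilon^2\big)$ evaluations (Theorem 3.5).
4. No method, including (1.3) with any parameters, improves the worst-case order $R/\sqrt n$ for the SMVIP (Corollary 4.2).

Thus the accelerated rate $1/P$ in the number $P$ of passes through the family is available for about $N$ passes, and no longer.

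Our algorithm uses the product-space reflection underlying Spingarn's method [16]. It is also related to the sequential splitting schemes of [17, 18]. Its particular feature is one extra variable, weighted $N$ times as heavily as each of the others, which carries the progress of each evaluation to the next. The lower bounds use the resisting oracle technique of [19]. The first modifies the cyclic shift of [9] by diverting part of its last coordinate out of the space. The second adapts the adversary of Woodworth and Srebro [14] to affine projections.

## 2. Preliminaries

We write $\mathcal P_{\mathcal C}$ for the metric projection onto a nonempty closed convex set $\mathcal C$. A mapping $\mathcal A:\mathcal C\to\Xi$ is $l$-strictly pseudocontractive, with $0\le l<1$, if $F=I-\mathcal A$ satisfies

$$\langle Fx-Fy,x-y\rangle\ge\tfrac{1-l}2\|Fx-Fy\|^2,\qquad x,y\in\mathcal C.\tag{2.1}$$

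The case $l=0$ is nonexpansiveness. Hence $\mathcal A$ is $l$-strictly pseudocontractive if and only if $lI+(1-l)\mathcal A$ is nonexpansive.

We use two standard inequalities [21]. If $T$ is nonexpansive, $Tp=p$ and $J=(I+T)/2$, then

$$\|Jx-p\|^2\le\|x-p\|^2-\tfrac14\|x-Tx\|^2.\tag{2.2}$$

If $p\in\mathcal C$, then

$$\|\mathcal P_{\mathcal C}x-p\|^2\le\|x-p\|^2-\|x-\mathcal P_{\mathcal C}x\|^2.\tag{2.3}$$

**Definition 2.1.** An *instance* is a family of $N$ nonexpansive mappings with $\mathcal F\ne\emptyset$ and $\operatorname{dist}(x_0,\mathcal F)\le R$. A *deterministic method with $n$ calls* knows $x_0,R,N,n$. At each call it chooses an index $i$ and a point $y$ and receives $T_iy$. After $n$ calls it returns a point $\hat x$. All its choices are arbitrary functions of the earlier answers. In a *randomized method* they are measurable functions of the earlier answers and a random seed. Put

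$$E_{\rm det}(n,N)=\inf_{\text{deterministic}}\ \sup_{\text{instances}}r(\hat x),\qquad E_{\rm ran}(n,N)=\inf_{\text{randomized}}\ \sup_{\text{instances}}\big(\mathbb E\,r(\hat x)^2\big)^{1/2}.$$

Optimal residuals for the other problems below are defined in the same way. For a non-self mapping, the set $\mathcal C$ is known, and $x_0$, the queries and the output must lie in $\mathcal C$.

**Lemma 2.2.** [5] *Let $V$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with $\mathrm F(V)\neq\emptyset$. Then the sequence*

$$\xi_{k+1}=\frac1{k+2}\,\xi_0+\frac{k+1}{k+2}\,V\xi_k\tag{2.4}$$

*converges strongly to $\mathcal P_{\mathrm F(V)}\xi_0$.*

Write $g_k=\xi_k-V\xi_k$. Eliminating $\xi_0$ from (2.4) gives the inertial form

$$\xi_{k+1}=\xi_k+\tfrac k{k+2}(\xi_k-\xi_{k-1})-\tfrac{k+1}{k+2}g_k+\tfrac k{k+2}g_{k-1}.$$

The next lemma is the argument of [6, 8], with one usually discarded term retained.

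**Lemma 2.3.** *In Lemma 2.2, let $\xi^*\in\mathrm F(V)$ and $\|\xi_0-\xi^*\|\le\rho$. Put $D_k=\|\xi_k-\xi^*\|^2-\|V\xi_k-\xi^*\|^2\ge0$. Then*

$$D_k+(k+1)\|g_k\|^2\le2\rho\|g_k\|.\tag{2.5}$$

*In particular, $\|g_k\|\le2\rho/(k+1)$ and $D_k\le\rho^2/(k+1)$. For $k\ge1$ we also have $D_k+\|g_k\|^2\le\rho^2/k$.*

*Proof.* For $k\ge1$, (2.4) gives

$$k(\xi_k-\xi_{k-1})=\xi_0-\xi_k-kg_{k-1},\qquad (k+1)(\xi_k-\xi_{k-1})=\xi_0-\xi_{k-1}-kg_{k-1}.$$

Multiply $\langle g_k-g_{k-1},\xi_k-\xi_{k-1}\rangle\ge\frac12\|g_k-g_{k-1}\|^2$ by $k(k+1)$. Use the first identity in the product with $g_k$ and the second in the product with $g_{k-1}$. The result is $L_k\le L_{k-1}$, where

$$L_k=(k+1)\big(\tfrac k2\|g_k\|^2+\langle g_k,\xi_k-\xi_0\rangle\big).$$

Since $L_0=0$,

$$D_k=2\langle g_k,\xi_k-\xi^*\rangle-\|g_k\|^2\le2\langle g_k,\xi_0-\xi^*\rangle-(k+1)\|g_k\|^2.$$

This proves (2.5). The bound on $\|g_k\|$ follows from $D_k\ge0$, and the other two follow by maximizing over $\|g_k\|$. □

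**Lemma 2.4.** *Let $T$ be nonexpansive on $\Xi$. Suppose that finitely many points $y_j$ form a set of diameter at most $\Delta$ and satisfy $\|y_j-Ty_j\|\le\eta$. Then every convex combination $y=\sum\lambda_jy_j$ satisfies $\|y-Ty\|\le\eta+\sqrt{2\eta\Delta}$.*

*Proof.* Let $F=I-T$. By (2.1),

$$\tfrac12\sum\lambda_j\|Fy-Fy_j\|^2\le\sum\lambda_j\langle Fy-Fy_j,y-y_j\rangle=-\sum\lambda_j\langle Fy_j,y-y_j\rangle\le\eta\Delta.$$

Now use $\|Fy\|\le\eta+\sum\lambda_j\|Fy-Fy_j\|$ and the Cauchy-Schwarz inequality. □

## 3. Main results

We begin with the algorithm. For $\xi=(u_0,s_1,\dots,s_N)\in\Xi^{N+1}$, one *pass* computes

$$\begin{cases}m_i=\dfrac{Nu_{i-1}+s_i}{N+1},\quad q_i=\tfrac34m_i+\tfrac14T_im_i,\quad u_i=2q_i-u_{i-1},\qquad i=1,\dots,N,\\[2mm] w=w(\xi)=\dfrac1N\displaystyle\sum_{i=1}^N(2q_i-s_i),\\[2mm] V\xi=\big(u_N,\ s_1+2(w-q_1),\ \dots,\ s_N+2(w-q_N)\big).\end{cases}\tag{3.1}$$

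Each $T_i$ is evaluated once. Put $J_i=(I+T_i)/2$.

To cover split problems as well, we call $d_i:\Xi\to[0,\infty)$ a *defect* for $T_i$ if it is 2-Lipschitz and

$$\|x-T_ix\|\le d_i(x),\qquad\|J_ix-p\|^2\le\|x-p\|^2-\tfrac14d_i(x)^2\qquad(x\in\Xi,\ p\in\mathcal F).$$

By (2.2), $d_i(x)=\|x-T_ix\|$ is a defect.

**Theorem 3.1.** *Let $T_1,\dots,T_N$ be nonexpansive mappings of a Hilbert space, with defects $d_i$. Suppose that $\mathcal F\ne\emptyset$ and $\operatorname{dist}(x_0,\mathcal F)\le R$. Run (2.4) with the mapping $V$ of (3.1), starting from $\xi_0=(x_0,\dots,x_0)$. Then $w_P=w(\xi_{P-1})$, which is computed with $NP$ calls, satisfies*

$$\Big(\frac1N\sum_{i=1}^Nd_i(w_P)^2\Big)^{1/2}\le\sqrt2\,R\Big(\frac3{\sqrt{NP}}+\frac2P\Big),\qquad P\ge1.\tag{3.2}$$

*Moreover, $w_P$ converges strongly to $\mathcal P_{\mathcal F}x_0$.*

*Proof.* Give $\Xi^{N+1}$ the Hilbert norm defined by $\|\xi\|^2=\|u_0\|^2+\frac1N\sum\|s_i\|^2$. For $m=(Nu+s)/(N+1)$ we have

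$$\|u\|^2+\tfrac1N\|s\|^2=\tfrac{N+1}N\|m\|^2+\tfrac1{N+1}\|u-s\|^2.\tag{3.3}$$

The mapping $V$ is a composition of $N+1$ steps. Step $i\le N$ replaces $(u,s_i)$ by $(2q_i-u,2q_i-s_i)$. In the coordinates of (3.3), it is

$$(m_i,\ u-s_i)\longmapsto(J_im_i,\ s_i-u),$$

so it is nonexpansive. The last step reflects the $N$ new points $2q_i-s_i$ in their mean $w$, and is a linear isometry. Hence $V$ is nonexpansive.

Let $p=\mathcal P_{\mathcal F}x_0$ and $\xi^*=(p,\dots,p)$. Every step fixes $\xi^*$, so

$$\|\xi-\xi^*\|^2-\|V\xi-\xi^*\|^2\ge\frac{N+1}{4N}\sum_{i=1}^Nd_i(m_i)^2.\tag{3.4}$$

The last $N$ components of $V\xi-\xi$ give

$$\frac4N\sum_{i=1}^N\|w-q_i\|^2\le\|\xi-V\xi\|^2.\tag{3.5}$$

Apply Lemma 2.3 with $k=P-1$ and $\rho=\sqrt2R$. In the $P$-th pass, (3.4) and (3.5) yield

$$\frac1N\sum d_i(m_i)^2\le\frac{8R^2}{NP},\qquad\frac1N\sum\big(2\|w_P-q_i\|\big)^2\le\frac{8R^2}{P^2}.$$

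Since $\|q_i-m_i\|\le d_i(m_i)/4$ and $d_i$ is 2-Lipschitz,

$$d_i(w_P)\le\tfrac32d_i(m_i)+2\|w_P-q_i\|.$$

Minkowski's inequality now gives (3.2).

To identify the limit, let $V\xi=\xi$. By (3.4) and (3.5), $T_im_i=m_i=q_i=w$ for all $i$. Thus $w\in\mathcal F$. With $e=u_0-w$, the first line of (3.1) gives

$$u_i=w+(-1)^ie,\qquad s_i=w+(-1)^iNe.$$

If $N$ is odd, $u_N=u_0$ forces $e=0$. Conversely, these formulas define a fixed point of $V$ for every $w\in\mathcal F$, with $e$ arbitrary for even $N$ and $e=0$ for odd $N$. Its squared distance from $\xi_0$ is

$$\|w-x_0+e\|^2+\|w-x_0\|^2+N^2\|e\|^2.$$

The minimum over admissible $e$ is a positive constant times $\|w-x_0\|^2$. So the fixed point nearest to $\xi_0$ has $w=p$. Since $w(\cdot)$ is continuous, Lemma 2.2 gives $w_P\to p$. □

The next lemma supplies all our lower bounds of order $1/\sqrt n$. As in [14], the construction ignores small coordinates, so that it also applies to randomized methods.

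**Lemma 3.2.** *Let $\Xi_0$ be an infinite-dimensional Hilbert space, $n\ge1$, $R>0$ and $\delta\in(0,1)$. Consider a randomized method that makes $n$ calls to a mapping $(G,K):\Xi_0\to\Xi_0\oplus\mathbb R$ and returns $\hat x\in\Xi_0$. There are a nonexpansive mapping $(G,K)$ and a point $p$, with $\|p\|\le R$, $Gp=p$ and $K(p)=0$, such that*

$$\|\hat x-G\hat x\|^2+K(\hat x)^2\ge(1-\delta)\frac{R^2}n$$

*with probability at least $1-\delta$.*

*Proof.* Put $c=R/\sqrt{n+1}$ and $\beta=1/n$. Choose $\eta>0$ so small that $c'=c-(n+1)\eta\ge c\sqrt{1-\delta}$. Let

$$\psi(t)=\operatorname{sign}(t)\max\{|t|-\eta,0\}.$$

For orthonormal vectors $e_1,\dots,e_{n+1}$, to be chosen below, write $x[j]=\langle x,e_j\rangle$ and define

$$\begin{aligned}Gx&=\big(c+\beta c'-\beta\psi(x[n+1])\big)e_1+\sum_{j=1}^n\psi(x[j])\,e_{j+1},\\ K(x)&=\sqrt{1-\beta^2}\,\big(c'-\psi(x[n+1])\big).\end{aligned}\tag{3.6}$$

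Then

$$\|Gx-Gy\|^2+|K(x)-K(y)|^2=\sum_{j=1}^{n+1}|\psi(x[j])-\psi(y[j])|^2\le\|x-y\|^2.$$

The point $p=\sum_{j=1}^{n+1}(c-(j-1)\eta)e_j$ has the required properties.

We choose the $e_t$ from a fixed orthonormal sequence $(b_j)$. Consider an auxiliary run in which call $t$, made at the point $y_t$, receives the answer

$$\Big((c+\beta c')e_1+\sum_{j<t}\psi(y_t[j])e_{j+1},\ \ \sqrt{1-\beta^2}\,c'\Big).\tag{3.7}$$

Denote the output of this run by $y_{n+1}$. Once $e_1,\dots,e_{t-1}$ are fixed, the random points $y_1,\dots,y_t$ are defined. By Bessel's inequality, $\max_{s\le t}|\langle y_s,b_j\rangle|\to0$ as $j\to\infty$ for every seed, and hence in probability. We can therefore take for $e_t$ an unused vector $b_j$ with

$$\mathbb P\Big(\max_{s\le t}|\langle y_s,e_t\rangle|>\eta\Big)\le\frac\delta{n+1}.$$

This choice does not depend on the seed.

With probability at least $1-\delta$, we have $|y_s[t]|\le\eta$ whenever $s\le t\le n+1$. On this event, (3.7) equals $(Gy_t,K(y_t))$ for every $t\le n$. The true run then coincides with the auxiliary run, and $|\hat x[n+1]|\le\eta$. Since $|\psi(t)-t|\le\eta$,

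$$\Big\langle G\hat x-\hat x,\sum_{j=1}^{n+1}e_j\Big\rangle\ge c+\beta c'-(n+1)\eta=(1+\beta)c'.$$

Consequently,

$$\|\hat x-G\hat x\|^2+K(\hat x)^2\ge c'^2\Big(\frac{(1+\beta)^2}{n+1}+1-\beta^2\Big)=c'^2\,\frac{n+1}n\ge(1-\delta)\frac{R^2}n.\qquad\square$$

**Theorem 3.3.** *Let $\Xi$ be infinite-dimensional and $n\ge1$. The following statements hold for both deterministic and randomized methods.*

(i) *If $N\ge2$ and a call at $y$ returns all of $T_1y,\dots,T_Ny$, then the optimal value of $r$ after $n$ calls is exactly $R/\sqrt n$.*

(ii) *Consider nonexpansive mappings $\mathcal A:\mathcal C\to\Xi$ with a fixed point within distance $R$ of $x_0$. If $\mathcal C$ is a closed hyperplane, the optimal value of $\|\hat x-\mathcal A\hat x\|$ after $n$ calls is exactly $R/\sqrt n$. For every closed convex $\mathcal C$, it is at most $R/(\sqrt{n+2}-1)$.*

*Proof. Upper bounds.* We run (2.4) from $x_0$ and return $y=\xi_n$, which costs $n$ calls. Let $p$ be the nearest solution, and use Lemma 2.3 with $\xi^*=p$.

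In (i), take $V=\frac1N\sum T_i$. Then

$$\frac1N\sum\|T_iy-Vy\|^2=\frac1N\sum\|T_iy-p\|^2-\|Vy-p\|^2\le D_n.$$

Hence $r(y)^2=\|g_n\|^2+\frac1N\sum\|T_iy-Vy\|^2\le R^2/n$.

In (ii), take $V=\mathcal P_{\mathcal C}\mathcal A$. By (2.3), $\|\mathcal Ay-Vy\|^2\le D_n$. For a hyperplane, $\mathcal Ay-Vy$ is orthogonal to $g_n$, so $\|y-\mathcal Ay\|^2\le R^2/n$. For general $\mathcal C$, rewrite (2.5) as

$$D_n+(n+1)\Big(\|g_n\|-\frac R{n+1}\Big)^2\le\frac{R^2}{n+1}.$$

The Cauchy-Schwarz inequality gives

$$\|y-\mathcal Ay\|\le\|g_n\|+\sqrt{D_n}\le\frac{R(1+\sqrt{n+2})}{n+1}=\frac R{\sqrt{n+2}-1}.$$

*Lower bounds.* Translate so that $x_0=0$. In (ii), write $\Xi=\mathcal C\oplus\mathbb R$ and take $\mathcal A=(G,K)$ with $\Xi_0=\mathcal C$.

In (i), write $\Xi=\Xi_0\oplus\mathbb R^2$. Choose unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^2$ with sum zero, and put

$$T_i(x,s)=(Gx,K(x)\omega_i).$$

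These mappings are nonexpansive and fix $(p,0)$. Also

$$r(x,s)^2=\|x-Gx\|^2+K(x)^2+\|s\|^2.$$

In both cases a call can be answered from one value of $(G,K)$. Apply Lemma 3.2 and let $\delta\to0$. □

We now return to the model in which a call evaluates one mapping.

**Theorem 3.4.** *Let $\Xi$ be infinite-dimensional and $N\ge2$. For $n\ge N$,*

$$R\max\Big\{\frac1{\sqrt n},\frac N{15n}\Big\}\le E_{\rm det}(n,N)\le6R\Big(\frac1{\sqrt n}+\frac Nn\Big).\tag{3.8}$$

*For $n\ge1$,*

$$\frac R{\sqrt n}\le E_{\rm ran}(n,N)\le\frac{2R}{\sqrt{n+1}}.\tag{3.9}$$

*Hence, for $0<\varepsilon\le R/16$, accuracy $\varepsilon$ takes $\Theta(NR/\varepsilon+R^2/\varepsilon^2)$ deterministic calls and $\Theta(R^2/\varepsilon^2)$ randomized calls, with absolute constants.*

*Proof.* Both lower bounds $R/\sqrt n$ follow from Theorem 3.3(i), where each call gives more information. The upper bound in (3.8) follows from Theorem 3.1 with $P=\lfloor n/N\rfloor\ge n/(2N)$.

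The upper bound in (3.9) is the standard estimate for the random KM iteration. Let $x_{t+1}=J_{i_t}x_t$, with independent uniform indices $i_t$. By (2.2), $\sum_{t\ge0}\mathbb E\,r(x_t)^2\le4R^2$. Return a uniformly chosen point among $x_0,\dots,x_n$.

It remains to prove the bound $RN/(15n)$. Fix a deterministic method and take $x_0=0$. Divide its calls into $L=\lceil n/b\rceil$ consecutive blocks of at most $b=\lfloor N/2\rfloor$ calls. Let $I_t$ be the set of indices called in block $t$, and put $c=R/\sqrt{L+1}$. We construct orthonormal vectors $e_0,\dots,e_L$ and take $T_i=\mathcal P_{\mathcal C_i}$, where

$$\mathcal C_i=\{x:\ x[0]=c,\ \ x[t]=x[t-1]\text{ for all }1\le t\le L\text{ with }i\notin I_t\}.$$

All these sets contain $c\sum e_t$, which has norm $R$.

Choose $e_0$ arbitrarily. At the start of block $t$, the vectors $e_0,\dots,e_{t-1}$ and the sets $I_1,\dots,I_{t-1}$ are known. Let $\mathcal C_i^t\supset\mathcal C_i$ be defined by $x[0]=c$ and those equations of $\mathcal C_i$ whose index is less than $t$. During block $t$, answer a call $(i,y)$ by $\mathcal P_{\mathcal C_i^t}y$. After the block, choose $e_t$ orthogonal to the earlier $e_s$ and to all queries made so far. Choose $e_L$ orthogonal to the output $\hat x$ as well.

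These answers are correct. A query $y$ in block $t$ is orthogonal to $e_t,\dots,e_L$. So is its answer, which differs from $y$ by a combination of $e_0,\dots,e_{t-1}$. The answer therefore satisfies every equation with index greater than $t$. Equation $t$ is not imposed on $\mathcal C_i$, because $i\in I_t$. Thus the answer lies in $\mathcal C_i$ and equals $\mathcal P_{\mathcal C_i}y$.

Put $\Delta_0=\hat x[0]-c$ and $\Delta_t=\hat x[t]-\hat x[t-1]$ for $t\ge1$. With $z=\hat x-T_i\hat x$, we have

$$\Delta_0^2+\sum_{t:\,i\notin I_t}\Delta_t^2\le z[0]^2+\sum_{t=1}^L(z[t]-z[t-1])^2\le4\|z\|^2.$$

Average over $i$, using $|I_t|\le N/2$ and $\sum_{t=0}^L\Delta_t=-c$. This gives

$$8\,r(\hat x)^2\ge\sum_{t=0}^L\Delta_t^2\ge\frac{c^2}{L+1}=\frac{R^2}{(L+1)^2}.$$

Since $b\ge N/3$ and $n\ge N$, we have $L+1\le5n/N$. As $5\sqrt8<15$, (3.8) follows.

Finally, $E_{\rm det}(N,N)\ge R/15$, so fewer than $N$ deterministic calls cannot guarantee accuracy $R/16$. The last assertion now follows from (3.8) and (3.9). □

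For the largest residual, the usual approach evaluates all $N$ mappings and takes a KM step for the most violated one. By (2.2), this costs $O(NR^2/\varepsilon^2)$ calls. An adaptive version of (3.1) does better. It doubles the weight of a mapping that is poorly represented, a device familiar from Clarkson's algorithm [20].

**Theorem 3.5.** *Let $0<\varepsilon\le R$ and $\Lambda=N\log_2(2N)$. In every Hilbert space, a deterministic method reaches $r_\infty(\hat x)\le\varepsilon$ on every instance with*

$$O\Big(\Lambda\,\frac R\varepsilon+\Lambda^{2/3}\,\frac{R^2}{\varepsilon^2}\Big)$$

*calls. If $\Xi$ is infinite-dimensional, $\varepsilon\le R/16$ and $N\ge(R/\varepsilon)^3$, this is optimal among deterministic methods up to a factor $O(\log N)$.*

*Proof.* For $N<1000$, use $r_\infty\le\sqrt N\,r$ and the method of Theorem 3.3(i). Assume now that $N\ge1000$, and put

$$\rho=\min\{R,\varepsilon\Lambda^{1/3}\},\qquad h=\rho/\varepsilon.$$

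Then $1\le h\le\Lambda^{1/3}$ and $N\ge36h$.

*Step 1. Epochs.* The method runs in epochs, the first of which starts at $x_0$. In an epoch starting at $a$, let $Q$ be the set of points $p$ such that

$$\|J_iy-p\|^2\le\|y-p\|^2-\tfrac14\|y-T_iy\|^2$$

for every call $(i,y)$ made so far in that epoch. These inequalities are affine in $p$, so $Q$ is a known closed convex set containing $\mathcal F$. As soon as $\operatorname{dist}(a,Q)>\rho$, abandon the epoch and start another at $\mathcal P_Qa$. By (2.3), this happens at most $R^2/\rho^2$ times.

We show that every epoch uses $O(\Lambda h)$ calls, and that an epoch which is not abandoned returns a point with $r_\infty\le\varepsilon$. The total is then $O(\Lambda R^2/(\rho\varepsilon))$, which is the asserted bound. Translate and rescale so that $a=0$, $\rho=1$ and $\varepsilon=1/h$.

*Step 2. Description of an epoch.* Put

$$\eta=(12h)^{-2},\qquad P=\lceil36h\log_2(2N)\rceil.$$

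The state consists of a point $u$ and a list of points $s_\alpha$, each carrying a label in $\{1,\dots,N\}$. Initially there is one point for each label, and all points, including $u$, are zero. Perform $P$ passes, each consisting of three operations.

(a) Take each $s_\alpha$ in turn, and let $i$ be its label. While $\|u-T_iu\|>\eta$, replace $u$ by $J_iu$. Then record $y_\alpha=u$, put $m_\alpha=(Nu+s_\alpha)/(N+1)$, and replace $(u,s_\alpha)$ by $(2m_\alpha-u,2m_\alpha-s_\alpha)$.

(b) Let $w$ be the mean of the list. Replace each $s_\alpha$ by $2w-s_\alpha$.

(c) For each label $i$, let $\nu_i$ be the number of its points and $\sigma_i$ their mean. If $\|\sigma_i\|>3$, *reset* the label by replacing its points with $2\nu_i$ points at zero.

Return the average $\bar w$ of the $P$ points $w$.

*Step 3. Number of calls.* At any time before the epoch is abandoned, there is $p\in Q$ with $\|p\|\le1$. For this $p$, follow the quantity

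$$H=\|u-p\|^2+\frac1N\sum_\alpha\|s_\alpha-p\|^2$$

from the start of the epoch. Initially $H\le2$. The reflections in (a) preserve $H$ by (3.3), and so does (b). Each replacement of $u$ by $J_iu$ lowers $H$ by at least $\eta^2/4$. A reset removes a contribution of at least $4\nu_i/N$ and adds at most $2\nu_i/N$. So it lowers $H$ by at least $2\nu_i/N$ while lengthening the list by $\nu_i$.

It follows that the list never has more than $2N$ points, and that each label is reset at most $\log_2(2N)$ times. The number of calls is at most

$$2NP+8\eta^{-2}+1=O(\Lambda h+h^4)=O(\Lambda h).$$

*Step 4. Accuracy.* Suppose that the epoch is completed, and take $p$ as in Step 3 for the final set $Q$. Since $H\le2$ and the list has at least $N$ points, all the points $y_\alpha$, $m_\alpha$ and $w$ lie within distance $\sqrt2$ of $p$.

Fix $i$. In pass $k$, let $\bar y_k$ and $\bar m_k$ be the means of $y_\alpha$ and $m_\alpha$ over label $i$, and let $w_k$ be the point in (b). At the start of the pass, $\|\sigma_i\|\le3$, so

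$$\|\bar m_k-\bar y_k\|=\frac{\|\sigma_i-\bar y_k\|}{N+1}\le\frac6N.$$

Operations (a) and (b) add $2(w_k-\bar m_k)$ to $\sigma_i$. This vector has norm at most $4\sqrt2$, so a reset changes $\sigma_i$ by less than 9 in norm. Telescoping gives

$$2\Big\|\sum_{k=1}^P(w_k-\bar m_k)\Big\|\le3+9\log_2(2N)\le12\log_2(2N).$$

Thus $y=\frac1P\sum\bar y_k$ satisfies

$$\|\bar w-y\|\le\frac{6\log_2(2N)}P+\frac6N\le\frac1{3h}.$$

The point $y$ is a convex combination of points whose residual for $T_i$ is at most $\eta$. Lemma 2.4 with $\Delta=2\sqrt2$ gives $\|y-T_iy\|\le4\sqrt\eta=1/(3h)$. Since $I-T_i$ is 2-Lipschitz, $\|\bar w-T_i\bar w\|\le1/h$, as required.

If $N\ge(R/\varepsilon)^3$, the bound of the theorem is $O(\Lambda R/\varepsilon)$. Its optimality up to $O(\log N)$ follows from Theorem 3.4 and $r_\infty\ge r$. □

## 4. Consequences

We apply these results to the problems considered in [1].

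**Corollary 4.1.** *Let $\mathcal C$ be a closed hyperplane in an infinite-dimensional Hilbert space, and let $l\in[0,1)$ be known. Consider $l$-strictly pseudocontractive mappings $\mathcal A:\mathcal C\to\Xi$ with a fixed point within distance $R$ of $x_0$. The optimal residual after $n\ge1$ calls, deterministic or randomized, is exactly*

$$\frac R{(1-l)\sqrt n}.$$

*Proof.* By (2.1), $\mathcal A\mapsto lI+(1-l)\mathcal A$ is a bijection onto the nonexpansive mappings from $\mathcal C$ to $\Xi$. It preserves fixed points and the information in each call, and it multiplies residuals by $1-l$. Apply Theorem 3.3(ii). □

**Corollary 4.2.** *Let $\Xi$ be infinite-dimensional, $n\ge1$ and $\delta\in(0,1)$. For every randomized method with $n$ evaluations of $h_1$, there is an SMVIP with $\|\mathcal B\|=1$, $\lambda=\eta_1=\eta_2=\frac12$ and $\operatorname{dist}(0,\Omega)\le R$ such that*

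$$\|\hat z-U\hat z\|^2+\|\mathcal B\hat z-W\mathcal B\hat z\|^2\ge(1-\delta)\frac{R^2}{5n}$$

*with probability at least $1-\delta$, where $\hat z$ is the output. All data except $h_1$ may be known to the method, and the second inclusion may be a single linear equation.*

*Proof.* Write $\Xi=\Xi_0\oplus\mathbb R$. Take $\mathcal B(x,s)=s$, $M_1=0$ and $h_2=0$, and let $M_2$ be the normal cone of $\{0\}\subset\mathbb R$. With $(G,K)$ from Lemma 3.2, put

$$h_1(x,s)=(x-Gx,\ s-K(x)).$$

This mapping is $\frac12$-inverse strongly monotone by (2.1), and $(p,0)\in\Omega$. Since $U=I-\frac12h_1$ and $W=0$, the squared residual at $(x,s)$ is

$$\tfrac14\|x-Gx\|^2+\tfrac14(s-K(x))^2+s^2\ge\tfrac15\big(\|x-Gx\|^2+K(x)^2\big).$$

Lemma 3.2 completes the proof. □

The SMVIP is the case $\mathcal S=\mathcal A_i=I$ of the problem in [1]. So Corollary 4.2 applies to (1.3), even with adaptively chosen inertia and step sizes. Our upper bound covers $\mathcal S=I$ with arbitrary $\mathcal A_i$.

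**Corollary 4.3.** *Let $\|\mathcal B\|\le1$, and let $\mathcal A_i:\mathcal C\to\Xi$ be $l_i$-strictly pseudocontractive for $i=1,\dots,N$. Suppose that $\mathcal J=\Omega\cap\bigcap\mathrm F(\mathcal A_i)$ is nonempty and $\operatorname{dist}(x_0,\mathcal J)\le R$. Put*

$$T_i=\big(l_iI+(1-l_i)\mathcal A_i\big)\mathcal P_{\mathcal C},\qquad T_{\mathcal B}=I-\mathcal B^*(I-W)\mathcal B.$$

*Apply Theorem 3.1 to $T_1,\dots,T_N$ together with $N$ copies each of $\mathcal P_{\mathcal C}$, $U$ and $T_{\mathcal B}$. Then $w_P\to\mathcal P_{\mathcal J}x_0$ strongly, and $w=w_P$ satisfies*

$$\frac1N\sum_{i=1}^N\|w-T_iw\|^2+\operatorname{dist}(w,\mathcal C)^2+\|w-Uw\|^2+\|\mathcal Bw-W\mathcal Bw\|^2\le2R^2\Big(\frac3{\sqrt{NP}}+\frac4P\Big)^2.$$

*Proof.* By (2.1) and $\|\mathcal B\|\le1$, all $4N$ mappings are nonexpansive. Put $d(x)=\|\mathcal Bx-W\mathcal Bx\|$. This function is 2-Lipschitz and dominates $\|x-T_{\mathcal B}x\|$. If $\mathcal Bp\in\mathrm F(W)$, then (2.1) for $W$ gives

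$$\big\|\tfrac12(x+T_{\mathcal B}x)-p\big\|^2\le\|x-p\|^2-\tfrac12d(x)^2+\tfrac14d(x)^2.$$

Hence $\mathrm F(T_{\mathcal B})=\mathcal B^{-1}\mathrm F(W)$, and $d$ is a defect for $T_{\mathcal B}$. The common fixed point set of the family is $\mathcal J$. Now use Theorem 3.1 with $4N$ in place of $N$. □

The mappings $\mathcal A_i$ are evaluated only at points of $\mathcal C$. In infinite dimension, the order in Corollary 4.3 is optimal among deterministic methods. This follows from Theorem 3.4 for $N\ge2$, and from Corollary 4.2 for $N=1$.

## 5. Numerical example

Take (3.6) with $n=4$, $R=\sqrt5$ and $\eta=0$. On $\mathcal C=\mathbb R^5\times\{0\}\subset\mathbb R^6$ this gives

$$\mathcal A(a_1,\dots,a_5,0)=\Big(\frac{5-a_5}4,\ a_1,\ a_2,\ a_3,\ a_4,\ \frac{\sqrt{15}}4(1-a_5)\Big),$$

with fixed point $(1,1,1,1,1,0)$. Starting from zero, we apply three methods to $\mathcal P_{\mathcal C}\mathcal A$. They are the KM iteration with parameter $1/2$, its inertial version with $\vartheta=0.9$ (the value in the example of [1]), and (2.4).

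TABLE 1. Squared residual $\|x_k-\mathcal Ax_k\|^2$ after $k$ evaluations.

| $k$ | KM | Inertial KM | Iteration (2.4) |
|---|---|---|---|
| 0 | 2.5000 | 2.5000 | 2.5000 |
| 1 | 1.7188 | 1.7188 | 1.7188 |
| 2 | 1.5234 | 1.6816 | 1.4583 |
| 3 | 1.4258 | 2.0910 | 1.3281 |
| 4 | 1.3647 | 2.8458 | 1.2500 |

The last column equals $\frac{15}{16}+\frac{25}{16(k+1)}$. At $k=4$ it reaches the optimal value $R^2/4$. The constant $15/16$ comes from the component normal to $\mathcal C$, which cannot change until the fifth coordinate is reached.

To illustrate the gain for a large family, let $N=1000$ and $\varepsilon=R/100$. By Theorem 3.3(i), a method that always evaluates all the mappings at a common point needs $10^7$ individual evaluations in the worst case. By (3.2), the cyclic algorithm needs at most 620 passes, that is, $6.2\times10^5$ evaluations.

## 6. Conclusion

We determined, up to absolute constants, the deterministic and randomized evaluation complexity of the common fixed point problem in infinite-dimensional Hilbert space for the root-mean-square residual. With two mappings, a non-self mapping or a split inclusion, no form of inertia improves the worst-case order $1/\sqrt n$. For large families, the cyclic algorithm (3.1) replaces the classical cost $NR^2/\varepsilon^2$ by the optimal cost $NR/\varepsilon+R^2/\varepsilon^2$.

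Two questions are not settled here. Our bounds for the largest residual leave a gap when $N<(R/\varepsilon)^3$. Also, the upper bounds do not treat the variational inequality associated with a general upper-level mapping $\mathcal S$.
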